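# Beating the factor 2 in robust balanced assignment with sum costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust balanced assignment problem with sum costs, two sets of $n$ vectors of dimension $d$ are to be paired so that the $n$ sums differ as little as possible in the worst coordinate. Ficker, Spieksma and Woeginger (2018) gave a polynomial time 2-approximation, and excluded ratios below $4/3$ unless P = NP. We determine how far the factor 2 can be lowered. For every constant $s$, the ratio $2-s/n$ can be achieved in polynomial time. Unless FPT = W[1], the constant $s$ cannot be replaced by any computable, nondecreasing, unbounded function of $n$. Replacing it by $n^{\varepsilon}$ is NP-hard. We also determine the cost of a fixed ratio $\rho\in(1,2)$: time $\lceil 1/(\rho-1)\rceil^d$ times a polynomial suffices, and under the Strong Exponential Time Hypothesis this base is optimal for every $\rho$.

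**Keywords** Balanced optimization · Assignment problem · Approximation · Parameterized complexity

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

This paper is about the limits of approximation for the robust balanced assignment problem. An instance is an $n\times n$ matrix whose entry $(i,j)$ carries a cost-vector $\mathbf c(i,j)\in\mathbb Q^d$, with one coordinate per scenario. An *assignment* $A$ selects one entry in each row and in each column. We wish to minimize its *imbalance*

$$\Delta_{\max}(A)=\max_{1\le k\le d}\Big(\max_{(i,j)\in A}c_k(i,j)-\min_{(i,j)\in A}c_k(i,j)\Big).$$

The instance has *sum costs* if $\mathbf c(i,j)=\mathbf a_i+\mathbf b_j$ for given vectors $\mathbf a_1,\dots,\mathbf a_n$ and $\mathbf b_1,\dots,\mathbf b_n$. Kamura and Nakamori (2014) encountered this case in lens manufacturing.

For arbitrary cost-vectors, Ficker et al. (2018) give a 2-approximation and show that it is NP-hard to distinguish imbalance at most 1 from imbalance at least 2. Thus nothing can be saved on the factor 2, not even an amount that shrinks with $n$. For sum costs their lower bound is only $4/3$, and they leave the gap open.

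Sum costs have one visible advantage: all assignments have the same average cost-vector. This easily yields the ratio $2-2/n$ (see Sect. 2). We show that the advantage goes further, and we locate the point where it ends. Assuming FPT ≠ W[1], polynomial time buys any constant multiple of $1/n$, and nothing of larger order.

### 1.1 Related literature

Martello et al. (1984) introduced balanced optimization with scalar costs. Ficker et al. (2018) extended their framework to vector costs, with a 2-approximation and an exact algorithm that is polynomial for fixed $d$. We know of no later published improvement of their bounds for sum costs.

With sum costs, the optimal imbalance is twice the bottleneck distance under translation, in the maximum norm, between the point sets $\{\mathbf a_i\}$ and $\{-\mathbf b_j\}$. Planar versions of this matching problem are studied by Alt et al. (1988) and Efrat et al. (2001). Two ideas from geometric matching reappear below: aligning centers of gravity (Klein and Veltkamp 2005) and searching a grid of translations (Heffernan and Schirra 1994). For the related Earth Mover's Distance under translation, Bringmann et al. (2024) conditionally exclude $(1+\varepsilon)$-approximations in time $(n/\varepsilon)^{o(d)}$. That result does not address ratios close to 2.

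Our main algorithm uses the convergence argument of the relaxation method and the perceptron (Agmon 1954; Motzkin and Schoenberg 1954; Novikoff 1962). Using the few corrections made by such a method as a short description is a known idea; see Floyd and Warmuth (1995) and, for a similar use of enumeration, Bădoiu et al. (2002). What is new here is that the relevant properties of an unknown optimal assignment can be expressed by linear tests whose normalized margin depends on neither $n$ nor $d$.

### 1.2 Our results

Let $N$ denote the length of the input. All of the following statements concern sum costs.

- For every integer $1\le s\le n$, the ratio $2-s/n$ can be achieved deterministically in time $(2d+1)^{256s^3}N^{O(1)}$. This is polynomial for fixed $s$; see Sect. 3.1.
- Unless FPT = W[1], no polynomial time algorithm achieves $2-s(n)/n$ for a computable, nondecreasing, unbounded function $s$. For $s(n)=n^\varepsilon$, the assumption P ≠ NP suffices; see Sect. 4.1.
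- The exponent in the first result has to grow with $s$: under the Exponential Time Hypothesis it cannot be $o(s/\log s)$; see Sect. 4.1.
- Fix $\rho\in(1,2)$ and put $B=\lceil 1/(\rho-1)\rceil$. The ratio $\rho$ can be achieved in time $B^dN^{O(1)}$ (Sect. 3.2). Under the Strong Exponential Time Hypothesis, it cannot be achieved in time $(B-\varepsilon)^dN^{O(1)}$ for any $\varepsilon\in(0,1)$ (Sect. 4.2).

## 2 The setting

We write OPT for the optimal imbalance, and $D$ for the set of all numbers $|c_k(e)-c_k(e')|$, where $e,e'$ are entries and $1\le k\le d$. The set $D$ has polynomial size and contains OPT. Bipartite matching decides in polynomial time whether a given set of entries contains an assignment, and finds one if so. This is the *feasibility oracle* of the framework of Ficker et al. (2018).

With sum costs, every assignment has the same average cost-vector $\frac1n(\sum_i\mathbf a_i+\sum_j\mathbf b_j)$. Subtracting it from each $\mathbf a_i$ changes no imbalance. We call the resulting instance *centered*: in each coordinate, the costs of any assignment add up to 0.

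Consider an assignment of imbalance at most $\Delta$ in a centered instance. If it has cost $v$ in some coordinate, then $0\ge v+(n-1)(v-\Delta)$, so $v\le(1-1/n)\Delta$. By symmetry, all its costs satisfy

$$|c_k(i,j)|\le(1-1/n)\Delta. \tag{1}$$

Applying the oracle to the entries that satisfy (1) for all $k$, for each $\Delta\in D$, gives the ratio $2-2/n$ for $n\geq 2$.

All algorithms in this paper are deterministic. We abbreviate the Exponential Time Hypothesis and its strong version (Impagliazzo and Paturi 2001) by ETH and SETH.

## 3 Algorithms that beat the factor 2

### 3.1 Saving any multiple of $1/n$

We begin with the idea. By (1), an optimal assignment of a centered instance lives in $[-\mathrm{OPT},\mathrm{OPT}]^d$. In each coordinate it can come close to at most one end of this interval. If we knew which end, we could trim the other one. But there are $2^d$ possibilities.

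An extreme cost, however, leaves a trace. Place the rows and columns on a line, so that costs become signed distances. A long entry passes over many points of the line, and near each of them the short entries reveal its direction. These traces add up to a linear test with a large margin. A bounded number of perceptron steps then gets all $d$ tests right at once.

We now make this precise. Let the instance be centered, let $n\ge12s$ and $\Delta>0$, and put $\delta=s\Delta/n$. Suppose that $A^*$ is an assignment with imbalance at most $\Delta$, and let $Z^*$ be its $n\times n$ incidence matrix.

Call coordinate $k$ *high* if some entry of $A^*$ has $c_k>\Delta-\delta$, and *low* if some entry of $A^*$ has $c_k<-\Delta+\delta$. No coordinate is both, since $2\Delta-2\delta>\Delta$. A sign vector $\sigma\in\{-1,+1\}^d$ is *correct* if it equals $+1$ on all high coordinates and $-1$ on all low coordinates. Define

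$$Y(\sigma)=\{(i,j):\ -\Delta+\delta\le\sigma_k\,c_k(i,j)\le\Delta\ \text{ for all }k\}.$$

If $\sigma$ is correct, then $A^*\subseteq Y(\sigma)$, by (1) and the definition of high and low. Moreover, every assignment in $Y(\sigma)$ has imbalance at most $2\Delta-\delta=(2-s/n)\Delta$. So it suffices to find a correct sign vector.

For matrices we write $\langle G,Z\rangle=\sum_{i,j}G(i,j)Z(i,j)$ and $\|G\|^2=\langle G,G\rangle$.

**Lemma 1** *From the instance, $\Delta$ and $s$ alone, one can compute in polynomial time affine functions $L_k(Z)=\ell_k+\langle G_k,Z\rangle$, for $1\le k\le d$, such that*

*(i) $\|G_k\|^2\le4sn$;*

*(ii) $L_k(Z^*)\ge n/(8s)$ if $k$ is high, and $L_k(Z^*)\le-n/(8s)$ if $k$ is low.*

*Proof* Fix $k$. Place row $i$ at position $x_i=a_{ik}$ and column $j$ at position $y_j=-b_{jk}$, so that $c_k(i,j)=x_i-y_j$. For real $t$, define

$$\chi_t(i,j)=\begin{cases}+1&\text{if }y_j\le t<x_i,\\-1&\text{if }x_i\le t<y_j,\\0&\text{otherwise.}\end{cases}$$

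This is the indicator of $x_i>t$ minus the indicator of $y_j>t$. Hence every assignment $A$ satisfies

$$\sum_{(i,j)\in A}\chi_t(i,j)=\nu(t),\quad\text{where }\ \nu(t)=|\{i:x_i>t\}|-|\{j:y_j>t\}|. \tag{2}$$

A *threshold* is an integer multiple $t$ of $2\delta$, and its *window* is the open interval $(t-\delta,t+\delta)$. The windows are pairwise disjoint. A threshold is *sparse* if its window contains at most $8s$ of the $2n$ rows and columns. Fewer than $n/(4s)$ thresholds are not sparse. Let $T$ be the set of sparse thresholds within distance $\Delta$ of some row. Then $|T|\le n(n/s+1)$, and $T$ can be listed in polynomial time.

Call an entry *short* if $|c_k(i,j)|<\delta$. We define

$$\ell_k=\sum_{t\in T}\nu(t),\qquad G_k(i,j)=\begin{cases}-\sum_{t\in T}\chi_t(i,j)&\text{if }(i,j)\text{ is short},\\0&\text{otherwise.}\end{cases}$$

For (i), note that if $(i,j)$ is short and $\chi_t(i,j)\ne0$, then both $x_i$ and $y_j$ lie in the window of $t$. Hence $G_k(i,j)\in\{-1,0,1\}$, and it vanishes unless row $i$ and column $j$ share the window of some $t\in T$. Let that window contain $r_t$ rows and $r'_t$ columns. Since $r_t+r'_t\le8s$,

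$$\|G_k\|^2\le\sum_{t\in T}r_tr'_t\le\sum_{t\in T}\frac{(r_t+r'_t)^2}{4}\le2s\sum_{t\in T}(r_t+r'_t)\le4sn.$$

For (ii), equation (2) gives

$$L_k(Z^*)=\sum_{\substack{(i,j)\in A^*\\ \text{not short}}}\ \sum_{t\in T}\chi_t(i,j). \tag{3}$$

Suppose that $k$ is high, and let $(i,j)\in A^*$ satisfy $x_i-y_j>\Delta-\delta$. As $A^*$ has imbalance at most $\Delta$, all its entries have $c_k>-\delta$. Those that are not short therefore have positive cost, and every term of (3) is nonnegative.

The entry $(i,j)$ is not short. The interval $[y_j,x_i)$ contains at least

$$\frac{\Delta-\delta}{2\delta}-1=\frac{n}{2s}-\frac32$$

thresholds, and by (1) all of them are within distance $\Delta$ of $x_i$. At least $n/(4s)-3/2\ge n/(8s)$ of them are sparse; here we use $n\ge12s$. Each of these contributes 1 to (3).

If $k$ is low, then all terms of (3) are nonpositive. The same count applies to the interval $[x_i,y_j)$ of an entry with $c_k<-\Delta+\delta$. □

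For a real matrix $Z$, let $\sigma(Z)$ be the sign vector whose $k$-th component is $+1$ if $L_k(Z)\ge0$, and $-1$ otherwise.

**Lemma 2** *There is a vector $u\in\mathbb Z^d$ with $\sum_k|u_k|\le256s^3$ such that $\sigma(Z)$ is correct for $Z=\frac{1}{32s^2}\sum_ku_kG_k$.*

*Proof* Put $\eta=1/(32s^2)$ and start with $Z=0$. Suppose that $\sigma(Z)$ is not correct. By Lemma 1(ii), there are a coordinate $k$ and a sign $\tau\in\{-1,+1\}$ with $\tau L_k(Z^*)\ge n/(8s)$ and $\tau L_k(Z)\le0$. Thus $\tau\langle G_k,Z^*-Z\rangle\ge n/(8s)$. Replace $Z$ by $Z'=Z+\eta\tau G_k$. By Lemma 1(i),

$$\|Z^*-Z'\|^2\le\|Z^*-Z\|^2-2\eta\,\frac{n}{8s}+4sn\,\eta^2=\|Z^*-Z\|^2-\frac{n}{256s^3}.$$

Initially $\|Z^*-Z\|^2=n$. Hence at most $256s^3$ replacements are possible, and the process stops at a matrix of the required form. □

The process in this proof depends on $A^*$, so we cannot run it. We can, however, try all its possible outcomes.

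**Algorithm 1**

```
1: if n < 12s, try all assignments, output the best one and stop
2: center the instance
3: if the entries with cost-vector 0 contain an assignment, output it and stop
4: for each positive Δ in D do
5:     compute L_1, ..., L_d as in Lemma 1
6:     for each integer vector u with |u_1| + ... + |u_d| ≤ 256 s³ do
7:         Z := (u_1 G_1 + ... + u_d G_d) / (32 s²)
8:         if Y(σ(Z)) contains an assignment, record one
9: output a recorded assignment of smallest imbalance
```

**Theorem 1** *For every integer $1\le s\le n$, Algorithm 1 is a $(2-s/n)$-approximation algorithm for the robust balanced assignment problem with sum costs. It runs in time $(2d+1)^{256s^3}N^{O(1)}$.*

*Proof* Line 1 is exact, and it tries $n!\le(12s)^{12s}\le3^{256s^3}$ assignments. If $\mathrm{OPT}=0$, then by (1) line 3 succeeds.

Otherwise, consider the iteration with $\Delta=\mathrm{OPT}$, and let $A^*$ be optimal. By Lemma 2, some $u$ yields a correct sign vector. For this $u$, line 8 records an assignment of imbalance at most $(2-s/n)\mathrm{OPT}$.

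For each $\Delta$ there are at most $(2d+1)^{256s^3}$ vectors $u$, and each is handled in polynomial time. □

### 3.2 Saving a constant

The next algorithm is a plain grid search, which we include because Sect. 4.2 shows that it is optimal. It does not need sum costs, and it applies to every problem in the framework of Ficker et al. (2018). With $B=1$ it would search the same cubes as their Algorithm 3.

**Algorithm 2**

```
1: for each entry e, each Δ in D and each u in {1, ..., B}^d do
2:     z_k := c_k(e) − u_k Δ/B   for k = 1, ..., d
3:     Y := the entries whose k-th cost lies in [z_k, z_k + (1 + 1/B)Δ] for all k
4:     if Y contains an assignment, record one
5: output a recorded assignment of smallest imbalance
```

**Theorem 2** *Let $1<\rho<2$ and $B=\lceil1/(\rho-1)\rceil$. Algorithm 2 is a $\rho$-approximation algorithm, and it runs in time $B^dN^{O(1)}$.*

*Proof* Let $e$ belong to an optimal assignment $A^*$, and let $\Delta=\mathrm{OPT}$. The smallest $k$-th cost of $A^*$ lies in $[c_k(e)-\Delta,\,c_k(e)]$. For a suitable $u_k$ it therefore lies in $[z_k,z_k+\Delta/B]$. For this choice of $u$ we have $A^*\subseteq Y$. Every assignment in $Y$ has imbalance at most $(1+1/B)\Delta\le\rho\Delta$. The running time is immediate. □

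## 4 The complexity of beating the factor 2

We show that neither algorithm can be improved in its main feature. In both reductions, rows and columns are called *items*. To define a coordinate, we give each item a number; the cost of an entry is the sum of the numbers of its two items. Items that are not mentioned receive 0.

### 4.1 Saving more than a multiple of $1/n$

We reduce from the following problem.

**Problem:** BINARY CSP
**Instance:** Variables with domain $\{0,\dots,q-1\}$, and $m\ge1$ constraints. Each constraint consists of an ordered pair of distinct variables and a list of admissible pairs of values.
**Question:** Can the variables be given values that satisfy all constraints?

Finding a clique of size $r$ is a special case with $m=\binom r2$. So the problem is NP-hard, and it is W[1]-hard with parameter $m$ (Downey and Fellows 1995). Marx (2010) shows that under ETH it cannot be solved in time $f(m)\,q^{o(m/\log m)}$ for any function $f$.

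The difficulty is one of size. By (1), a gap of $2-O(1/p)$ needs on the order of $p$ rows. We must fit a whole constraint, with its $q^2$ possible pairs of values, into that many rows. We do so by encoding a value as a cyclic shift modulo $p$.

**Theorem 3** *Given an instance of* BINARY CSP *and a prime $p\ge\max\{q,3\}$, one can construct in time polynomial in $m$ and $p$ an instance with sum costs that has $n=m(2p-1)$ and $d\le3n^2$, such that*

- *$\mathrm{OPT}\le p$ if the answer is YES;*
- *$\mathrm{OPT}\ge2p-2$ if the answer is NO.*

*Proof* We regard the domain as a subset of $\mathbb Z_p$. For $z\in\mathbb Z_p$, let $[z]$ be its representative in $\{0,\dots,p-1\}$.

Each constraint has two *blocks*, one for each of its variables. A block consists of $p$ *ports*, indexed by $\mathbb Z_p$, and $p-1$ *fillers*, indexed by $\mathbb Z_p\setminus\{0\}$. In the first block, ports are columns and fillers are rows. In the second block, ports are rows and fillers are columns. So each constraint contributes $2p-1$ rows and $2p-1$ columns.

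Two kinds of entries are *allowed*:

- entries that join a port and a filler of the same block;
- *links*, which join port $v$ of the first block of a constraint to port $w$ of its second block, where $(v,w)$ is admissible.

There are also two kinds of coordinates.

*Forbidding coordinates.* For each entry that is not allowed, there is a coordinate in which its row and its column both receive $p$. An assignment that uses this entry has costs $2p$ and 0 in this coordinate. Any other assignment has costs in $\{0,p\}$.

*Consistency coordinates.* There is one coordinate for each ordered pair $(\beta,\beta')$ of distinct blocks of the same variable and each ordered pair $(v,v')$ of distinct elements of $\mathbb Z_p$. Let $\theta:\mathbb Z_p\to\mathbb Z_p$ be the affine map with $\theta(v)=-1$ and $\theta(v')=1$, and let $\lambda$ be its slope. The items of the two blocks receive the following numbers.

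| | port $j$ | filler $i$ |
|---|---|---|
| block $\beta$ | $[\theta(j)]$ | $-[\lambda i]$ |
| block $\beta'$ | $-[-\theta(j)]$ | $[-\lambda i]$ |

The two blocks of a constraint belong to different variables. Hence, in this coordinate, the cost of a link at a port of $\beta$ or $\beta'$ is just the number of that port.

This completes the construction. We have $d\le n^2+(2mp)^2\le3n^2$.

Assume first that the answer is YES, and fix satisfying values. In each block whose variable has value $t$, match filler $i$ to port $i+t$ for all $i\ne0$. This leaves port $t$ free. Join the two free ports of each constraint; this entry is a link. The resulting assignment uses allowed entries only, so its imbalance in each forbidding coordinate is at most $p$.

Consider a consistency coordinate $(\beta,\beta',v,v')$, and let $t$ be the value of the common variable of $\beta$ and $\beta'$. Take a selected entry that involves an item of one of these blocks. Its cost lies strictly between $-p$ and $p$. It is also congruent to $\theta(t)$ modulo $p$: this is clear for a link, and for the other entries it follows from $\theta(i+t)-\lambda i=\theta(t)$. So the cost is $[\theta(t)]$ or $[\theta(t)]-p$. All remaining selected entries have cost 0, which lies between these two numbers. Hence the imbalance is at most $p$.

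Conversely, assume that some assignment has imbalance less than $2p-2$. Then it uses allowed entries only. In each block, the $p-1$ fillers occupy $p-1$ ports, so exactly one port is used by a link. Call its index the value of the block.

Suppose that two blocks $\beta,\beta'$ of the same variable have different values $v,v'$. In coordinate $(\beta,\beta',v,v')$, their links have costs $[-1]=p-1$ and $-[-1]=-(p-1)$. These differ by $2p-2$, a contradiction. So all blocks of a variable have the same value. Since links exist only for admissible pairs, these values satisfy all constraints. □

In these instances $4m\le n$ and $4m/n>2/p$. Therefore

$$\text{an algorithm with ratio at most }2-4m/n\text{ decides the instance of BINARY CSP.} \tag{4}$$

**Corollary 1** *Consider the robust balanced assignment problem with sum costs.*

*(i) Let $s(n)\le n$ be a computable, nondecreasing, unbounded integer function. There is no polynomial time $(2-s(n)/n)$-approximation algorithm, unless FPT = W[1].*

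*(ii) Let $0<\varepsilon<1$. There is no polynomial time $(2-n^{\varepsilon}/n)$-approximation algorithm, unless P = NP.*

*Proof* For (i), compute from $m$ the smallest $n_0$ with $s(n_0)\ge4m$. Choose a prime $p$ between $\max\{q,3,n_0\}$ and twice that number, and apply Theorem 3. Since $n\ge p\ge n_0$, we have $s(n)\ge4m$. By (4), the assumed algorithm solves BINARY CSP in time polynomial in $q$, $m$ and $n_0$. As $n_0$ depends on $m$ only, this is a fixed-parameter algorithm.

For (ii), argue in the same way with $n_0=(4m)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $m$. □

**Corollary 2** *Consider algorithms that receive an instance with sum costs and an integer $1\le s\le n$, and achieve the ratio $2-s/n$. Let $f$ be any computable function. No such algorithm runs in time $f(s)N^{O(1)}$, unless FPT = W[1]. No such algorithm runs in time $f(s)N^{o(s/\log s)}$, unless ETH fails.*

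*Proof* Apply Theorem 3 with a prime $p=O(q)$, and take $s=4m$. Then $N$ is polynomial in $m$ and $q$. Both statements follow from (4) and the hardness results quoted for BINARY CSP. □

*Remark 1* The assumption in Corollary 1(i) is unlikely to be replaceable by P ≠ NP. For example, Theorem 1 achieves the ratio $2-(\log n)/n$ in time $N^{O(\log^3n)}$. So achieving this ratio is not possible in polynomial time unless FPT = W[1], and it is not NP-hard unless all of NP can be solved in quasi-polynomial time.

### 4.2 Saving a constant

We use a theorem of Lampis (2020; Theorem 2 in the arXiv version). It states that under SETH, for every integer $B\ge2$ and every $\varepsilon\in(0,1)$, there is an arity $q$ for which the following holds. Constraint satisfaction with $r$ variables, domain size $B$ and constraints of arity $q$ cannot be solved in time $(B-\varepsilon)^r$ times a polynomial in the input length.

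**Theorem 4** *Let $1<\rho<2$, $B=\lceil1/(\rho-1)\rceil$ and $0<\varepsilon<1$. Unless SETH fails, the robust balanced assignment problem with sum costs has no $\rho$-approximation algorithm with running time $(B-\varepsilon)^dN^{O(1)}$.*

*Proof* Put $M=B-1$. Then $1\le M<1/(\rho-1)$, so we can fix a positive integer $\ell$ with

$$\rho\,(M+M/\ell)<M+1. \tag{5}$$

Take an instance of the problem of Lampis, with variables $\xi_1,\dots,\xi_r\in\{0,\dots,M\}$ and the arity $q$ that belongs to $B$ and $\varepsilon$. We construct an instance with sum costs and $d=r+O(1)$.

*Clauses.* A *literal* is a pair $(k,v)$, where $1\le k\le r$ and $v$ is an integer with $|v|\le M$. It is true if $v\in[\xi_k-M,\xi_k]$. For $1\le h\le M$, the literal $(k,h)$ says that $\xi_k\ge h$. For $0\le h\le M-1$, the literal $(k,h-M)$ says that $\xi_k\le h$.

So $\xi_k\ne h$ is a disjunction of one or two literals. Excluding one tuple of a constraint is therefore a clause with at most $2q$ literals. We form these clauses for all excluded tuples, and repeat literals so that each clause has exactly $2q$ of them. We may assume that there is at least one clause.

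*Gadgets.* The gadget of a clause has a *source* row, a *sink* column, and one *chain* for each of its literals. A chain has rows $R_1,\dots,R_\ell$ and columns $C_1,\dots,C_\ell$. We write $C_{\ell+1}$ for the sink. The allowed entries of a chain are

- the *test* entry $(\text{source},C_1)$;
- the *idle* entries $(R_h,C_h)$ for $1\le h\le\ell$;
- the *forward* entries $(R_h,C_{h+1})$ for $1\le h\le\ell$.

An assignment of allowed entries selects one chain in each gadget. It uses the test entry and the forward entries of this chain, and the idle entries of all other chains. Every such selection gives an assignment.

*Variable coordinates.* Coordinate $k$, for $1\le k\le r$, belongs to $\xi_k$. In the chain of a literal $(k,v)$, for $1\le h\le\ell$, column $C_h$ receives $v(\ell+1-h)/\ell$ in coordinate $k$, and row $R_h$ receives the negative of this number. In coordinate $k$, the test entry of this chain then costs $v$, its idle entries cost 0, and its forward entries cost $-v/\ell$. In the other variable coordinates, all these entries cost 0.

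*Forbidding coordinates.* Number the gadgets. In one extra coordinate, the rows of gadget $g$ receive $2Mg$ and its columns receive $-2Mg$. In this coordinate the costs of any assignment add up to 0. An assignment that uses an entry between two gadgets therefore has imbalance at least $2M$.

All gadgets have the same pattern of allowed entries, of order $2q\ell+1$. For each position of this pattern that is not allowed, we add one coordinate that is shared by all gadgets. In it, the row and the column of that position receive $M$ in every gadget. An assignment that stays within the gadgets but uses such a position has costs $2M$ and 0 in this coordinate.

Thus any assignment with an entry that is not allowed has imbalance at least $2M\ge M+1$. An assignment of allowed entries has imbalance at most $M$ in all forbidding coordinates. The construction takes polynomial time, and $d\le r+1+(2q\ell+1)^2$.

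Assume that the clauses are satisfiable. Fix satisfying values, and select the chain of a true literal in each gadget. In coordinate $k$, each cost is 0, $v$ or $-v/\ell$ for some $v\in[\xi_k-M,\xi_k]$. All costs therefore lie in

$$\big[\,\xi_k-M-\xi_k/\ell,\ \ \xi_k+(M-\xi_k)/\ell\,\big].$$

Hence $\mathrm{OPT}\le M+M/\ell$.

Conversely, assume that some assignment has imbalance less than $M+1$. It uses allowed entries only. It contains an idle entry, because each gadget has at least two chains. Let $V_k$ consist of 0 and all $v$ for which a chain of the literal $(k,v)$ is selected. The elements of $V_k$ are integers that occur as costs in coordinate $k$, so they differ by at most $M$. Set $\xi_k=\max V_k\in\{0,\dots,M\}$. Then $V_k\subseteq[\xi_k-M,\xi_k]$, so every selected literal is true and all clauses are satisfied.

By (5), a $\rho$-approximation algorithm distinguishes the two cases. Since $d=r+O(1)$, a running time of $(B-\varepsilon)^dN^{O(1)}$ would contradict the theorem of Lampis. □

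*Remark 2* Under SETH, the optimal base is a step function of the ratio. It is 2 for $3/2\le\rho<2$, it is 3 for $4/3\le\rho<3/2$, and so on. In particular, the ratio $1.99$ requires the same base as the ratio $1.5$. Since Theorem 2 allows arbitrary cost-vectors, the sum structure does not lower the base for any fixed $\rho$.

## 5 Conclusion

For robust balanced assignment with sum costs, every ratio $2-s/n$ with constant $s$ can be achieved in polynomial time. Unless FPT = W[1], $s$ cannot be replaced by a computable, nondecreasing, unbounded function. A fixed ratio $\rho\in(1,2)$ can be achieved in time $\lceil1/(\rho-1)\rceil^dN^{O(1)}$, and under SETH this base is optimal.

We have not determined the precise exponent of the running time needed for the ratio $2-s/n$. It is $O(s^3)$ by Theorem 1, and under ETH it is not $o(s/\log s)$ by Corollary 2.

## References

Agmon S (1954) The relaxation method for linear inequalities. Can J Math 6:382–392

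Alt H, Mehlhorn K, Wagener H, Welzl E (1988) Congruence, similarity, and symmetries of geometric objects. Discrete Comput Geom 3:237–256

Bădoiu M, Har-Peled S, Indyk P (2002) Approximate clustering via core-sets. In: Proceedings of STOC 2002, pp 250–257

Bringmann K, Staals F, Węgrzycki K, van Wordragen G (2024) Fine-grained complexity of Earth Mover's Distance under translation. arXiv:2403.04356

Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor Comput Sci 141:109–131

Efrat A, Itai A, Katz MJ (2001) Geometry helps in bottleneck matching and related problems. Algorithmica 31:1–28

Ficker AMC, Spieksma FCR, Woeginger GJ (2018) Robust balanced optimization. EURO J Comput Optim 6:239–266

Floyd S, Warmuth M (1995) Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach Learn 21:269–304

Heffernan PJ, Schirra S (1994) Approximate decision algorithms for point set congruence. Comput Geom 4:137–156

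Impagliazzo R, Paturi R (2001) On the complexity of k-SAT. J Comput Syst Sci 62:367–375

Kamura Y, Nakamori M (2014) Modified balanced assignment problem in vector case: system construction problem. In: Proceedings of CSCI 2014, vol 2, pp 52–56

Klein O, Veltkamp RC (2005) Approximation algorithms for computing the Earth Mover's Distance under transformations. In: Proceedings of ISAAC 2005, pp 1019–1028

Lampis M (2020) Finer tight bounds for coloring on clique-width. SIAM J Discrete Math 34:1538–1558. arXiv:1804.07975

Martello S, Pulleyblank W, Toth P, de Werra D (1984) Balanced optimization problems. Oper Res Lett 3:275–278

Marx D (2010) Can you beat treewidth? Theory Comput 6:85–112

Motzkin TS, Schoenberg IJ (1954) The relaxation method for linear inequalities. Can J Math 6:393–404

Novikoff ABJ (1962) On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol 12, pp 615–622
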